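# Estimation of Path-Dependent Stopping Times for Stopped Bessel Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Bessel process of dimension $d$ and $T$ an unknown stopping time of $Y$. We ask what $n$ iid copies of $Y_T$ reveal about the distribution of $T$. Belomestny and Schoenmakers (2015) and Schulmann (2019) treat the case where $T$ is independent of $Y$. Without independence, we show that only the mean of $T$ is identifiable. The ambiguity in the density of $T$ nevertheless vanishes as $d\to\infty$, and we find its exact asymptotic size. The pointwise minimax rate is $\sqrt{\log n/n}+\log d\,\sqrt{\log\log d/d}$ for densities analytic in a sector, and $n^{-s/(2s+1)}+(\log d/d)^{s/(2s+2)}$ for $s$-Hölder densities. The sharp constants in the second terms come from the Bernstein and Landau–Kolmogorov inequalities.

**AMS Numbers:** 62G07, 62C20, 60G40, 60G18.

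## 1 Introduction

Belomestny and Schoenmakers (2015) estimated the density of a random time $T$ from iid copies of a Brownian motion stopped at $T$. Schulmann (2019) extended their Mellin method to Bessel processes $Y$, and hence to Brownian motion in $\mathbb R^d$. For densities analytic in a sector of half-angle $\beta$ he obtained the rate $n^{-\beta/(\pi+2\beta)}$ in every fixed dimension. Both papers take $T$ independent of the process. The reason, given in Belomestny and Schoenmakers (2014), is that Skorokhod embeddings are not unique.

Here we let $T$ be an arbitrary stopping time and ask how much is lost. The answer depends on the dimension. Consider a ball in the sector class whose densities are at most $m$ at the point $x$, with $m$ as small as possible. We prove that even full knowledge of the law of $Y_T$ determines $f_T(x)$ only up to a worst-case error of exactly
$$(1+o(1))\,\frac m\beta\,\log d\,\sqrt{\frac{\log\log d}{d}},\qquad d\to\infty,$$
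and that a kernel estimator attains this error. We prove a corresponding result for Hölder classes, and in both cases we find the minimax rate jointly in $n$ and $d$. In the sector class, the rate for directly observed times is attainable if and only if $d\gtrsim n\log n\log\log n$. Under independence, $d\ge\log^2n$ is enough.

The embedding literature usually prescribes the law of the stopped position and optimizes a functional of the time or path (see Obłój 2004; Beiglböck, Cox and Huesmann 2017). The inverse first-passage problem prescribes the law of the time (see Ekström and Janson 2016). Our lower bounds require control of both: we construct two stopping times with prescribed densities that embed exactly the same law.

The closest statistical result we know is due to Chao and Dobriban (2023, version 3). For Hölder densities under smooth perturbations of size $\epsilon$ in the Wasserstein distance of order $r<\infty$, they obtain the rate $n^{-s/(2s+1)}+\epsilon^{s/(s+1+1/r)}$. With $\epsilon=d^{-1/2}$, its second term is of larger order than ours for every $r$. Their lower bounds do not transfer, because our perturbations must be produced by a stopping rule. Chakraborty and Dunson (2026) study the benefit of high dimension for estimating a latent density when the noise is independent.

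Section 2 introduces the Lamperti transform and a way to build stopping times from it. Section 3 treats identifiability in fixed dimension. The estimator is defined in Section 4 and analysed in Section 5. Section 6 contains the main result, Theorem 8. The longer proofs are in Section 7, and the kernels are constructed in the Appendix.

## 2 Lamperti Transform

Let $Y$ be a Bessel process of dimension $d\in[1,\infty)$ started at $0$. A *random time* is any $(0,\infty)$-valued random variable on the same space. It is a *stopping time* if it is one for some filtration in which $Y$ is a Bessel process. This includes all independent times. We write $\lesssim$ and $\asymp$ for bounds up to constants, and $\sim$ when a ratio tends to one.

Fix $x>0$ and put
$$\sigma=\sqrt{2/d},\qquad Z_t=\frac{Y_{xt}^2}{d\,x},\qquad V_u=\sigma^{-1}\log\big(e^{-u}Z_{e^u}\big).$$
Then $Z_t-t$ is a martingale, and $Z_1$ is gamma distributed with shape and rate $\sigma^{-2}$ (Revuz and Yor 1999, Chapter XI). The Lamperti transform $e^{-u}Z_{e^u}$ is a stationary diffusion with generator $\sigma^2z\partial_z^2+(1-z)\partial_z$. It is reversible, because $(tY_{1/t})$ has the law of $Y$ (Shiga and Watanabe 1973). The stationary density and the generator of $V$ are therefore
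$$p(v)=c_d\exp\Big(-\frac{e^{\sigma v}-1-\sigma v}{\sigma^2}\Big),\qquad \mathcal Lh=\frac1p\big(e^{-\sigma v}p\,h'\big)',\tag{1}$$
where $c_d\to(2\pi)^{-1/2}$ by Stirling's formula. We also use the operators
$$\mathcal L^*h=p\,\mathcal L(h/p)=\Big(e^{-\sigma v}h'+\frac{1-e^{-\sigma v}}\sigma h\Big)',\qquad \mathcal H=\mathcal L^*-\partial_u .\tag{2}$$

For a random time $T$ with density $f_T$, set
$$\tau=\log(T/x),\qquad X=\log\frac{Y_T^2}{d\,x}=\tau+\sigma V_\tau .$$
Observing $Y_T$ is the same as observing $X$. We call the density $g(u)=xe^uf_T(xe^u)$ of $\tau$ the *log-time density* of $T$. Note that $g(0)=xf_T(x)$.

**Lemma 1.** *For $\eta\in(0,1)$ there are $C,y_0>0$ such that for all $d\ge3$ and $j\in\mathbb R$,*
$$P\Big(\sup_{j\le u\le j+1}|V_u|>y\Big)\le Ce^{-(1-\eta)y^2/2},\qquad 0\le y\le y_0/\sigma .$$
*Moreover, every random time satisfies $P(|\tau|>1,\ |X|\le1/4)\le Ce^{-cd}$ with absolute constants $C,c>0$.*

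*Proof.* Let $\iota(z)=z-\log(1+z)$. Doob's inequality for the submartingales $e^{\lambda(Z_t-t)}$, optimized over $\lambda$, gives
$$P\big(\sup\nolimits_{t\le1}|Z_t-t|\ge z\big)\le2e^{-\iota(z)/\sigma^2}.\tag{3}$$
If $|V_u|>y$ for some $u\in[-\delta,0]$, this supremum is at least $e^{-\delta}(1-e^{-\sigma y})$. For small $\delta$ and $y_0$ we have $\iota(e^{-\delta}(1-e^{-z}))\ge(1-\eta)z^2/2$ on $[0,y_0]$. Stationarity and a union bound give the first claim.

The event in the second claim implies that $\sup_{t\le1/e}Z_t\ge e^{-1/4}$, or $Z_e\le2$, or $Z$ descends from $Z_e>2$ to $e^{1/4}$. The first two events are exponentially unlikely by (3) and scaling. The third has probability at most $(e^{1/4}/2)^{d/2-1}$, since $Z^{1-d/2}$ is a positive supermartingale. ∎

The next lemma describes a stopping time through the density of the paths not yet stopped. This is the Eulerian point of view of Ghoussoub, Kim and Palmer (2019). Call $\rho(u,v)=r(u,v)p(v)$ *admissible* if

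- $r$ is positive, of class $C^{1,2}$, and independent of $v$ outside a fixed compact $v$-interval;
- $r\to1$ as $u\to-\infty$ and $r\to0$ as $u\to\infty$, uniformly in $v$;
- $\mathcal H\rho\ge0$.

**Lemma 2.** *If $\rho$ is admissible, there is a stopping time for which $(\tau,V_\tau)$ has density $\mathcal H\rho$.*

*Proof.* Put $\lambda=\mathcal H\rho/\rho=(\mathcal Lr-\partial_ur)/r$ and $\Lambda_u=\int_{-\infty}^u\lambda(t,V_t)\,dt$. As a function of $(u,e^{\sigma v})$, $r$ is bounded and of class $C^{1,2}$ on $\mathbb R\times[0,\infty)$. Visits of $Y$ to $0$ therefore cause no difficulty.

Fix $u$. By reversibility and Itô's formula,
$$r(u-t,V_{u-t})\exp\Big(-\int_{u-t}^u\lambda(t',V_{t'})\,dt'\Big),\qquad t\ge0,$$
is a bounded martingale. Letting $t\to\infty$ gives $E[e^{-\Lambda_u}\mid V_u]=r(u,V_u)$. So $Ee^{-\Lambda_u}$ tends to $1$ as $u\to-\infty$ and to $0$ as $u\to\infty$. Also, $\lambda$ is bounded when $u$ is bounded. Hence $\Lambda$ is almost surely finite and continuous, and increases from $0$ to $\infty$.

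Let $\mathbf e$ be an independent standard exponential variable and $\tau=\inf\{u:\Lambda_u\ge\mathbf e\}$. Then $T=xe^\tau$ is a stopping time, and for measurable $h\ge0$,
$$Eh(\tau,V_\tau)=\int E\big[(h\lambda)(u,V_u)e^{-\Lambda_u}\big]du=\iint h\,\lambda rp\,du\,dv=\iint h\,\mathcal H\rho\,du\,dv.\qquad∎$$

The following perturbations change the law of $\tau$ and leave the law of $X$ unchanged. Let $D=\partial_u-\sigma^{-1}\partial_v$.

**Lemma 3.** *Let $\varphi\in C^\infty(\mathbb R)$, $\psi\in C_c^\infty(\mathbb R)$ and $\zeta=(D+1)[\varphi(u)\psi(v)]$. Then*
$$\mathcal H\zeta=D\big[\varphi\,\mathcal L^*\psi-(\varphi'+\varphi)\psi\big].\tag{4}$$
*Consequently, for all $y$ and $u$,*
$$\int\mathcal H\zeta(y-\sigma v,v)\,dv=0,\qquad\int\mathcal H\zeta(u,v)\,dv=-(\varphi''+\varphi')(u)\int\psi .$$

*Proof.* By (2), $\mathcal H=\mathcal G-D$ with $\mathcal Gh=\partial_v\big(e^{-\sigma v}(\partial_vh-h/\sigma)\big)$. Since $D\mathcal G=\mathcal G(D+1)$, we get $\mathcal H(D+1)=D(\mathcal H-1)$, which is (4). The bracket $F$ in (4) has compact support in $v$, and $\frac d{dv}F(y-\sigma v,v)=-\sigma(DF)(y-\sigma v,v)$. This gives the first integral. The second follows from $\int\mathcal L^*\psi=0$. ∎

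## 3 Identifiability

For a positive continuous probability density $g$ on $\mathbb R$, put $\bar G(u)=\int_u^\infty g$ and $g_*=\min(g,\bar G)$. Call $\varphi\in C^\infty(\mathbb R)$ *$g$-small* if $|\varphi|+|\varphi'|+|\varphi''|\lesssim g_*$. These three functions are then integrable, so $\varphi$ and $\varphi'$ vanish at $\pm\infty$.

**Theorem 4.** *Let $d\ge1$. Let $T_0$ be independent of $Y$ with positive continuous log-time density $g$, and let $\varphi$ be $g$-small. For all sufficiently small $|\alpha|$ there is a stopping time $T_\alpha$ with log-time density $g+\alpha(\varphi''+\varphi')$ such that $Y_{T_\alpha}\overset d=Y_{T_0}$.*

*Proof.* Take $\int\psi=1$ in Lemma 3 and let $\rho=\bar Gp-\alpha\zeta$. Then $\mathcal H\rho=gp-\alpha\mathcal H\zeta$. Both $\zeta$ and $\mathcal H\zeta$ are $O(g_*)$ and vanish for $v\notin\operatorname{supp}\psi$. Since $p$ is bounded below on that support, $\rho$ is admissible for small $|\alpha|$. For $T_0$, the pair $(\tau,V_\tau)$ has density $gp$. Lemmas 2 and 3 now give the claim. ∎

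**Corollary 5.** *Let $\Theta$ be a real functional of laws on $(0,\infty)$ with finite mean, continuous in the Wasserstein distance of order one. Among integrable stopping times, the law of $Y_T$ determines $\Theta(\mathrm{law}(T))$ if and only if $\Theta$ is a function of the mean.*

*Proof.* Sufficiency is Wald's identity $EY_T^2=d\,ET$.

For necessity, let $f_0,f_1$ be positive continuous densities with equal finite means and $f_1-f_0\in C_c^\infty(0,\infty)$. The difference of their log-time densities is orthogonal to $1$ and $e^u$, so it equals $\varphi''+\varphi'$ for some $\varphi\in C_c^\infty(\mathbb R)$. By Theorem 4, $\Theta$ is locally constant, hence constant, on the segment from $f_0$ to $f_1$.

Any two laws with equal means are Wasserstein limits of such pairs. Indeed, approximate them by $C_c^\infty$ densities with the same mean, and mix both with a small multiple of one exponential density. ∎

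## 4 Construction of the Estimator

We estimate $f_T(x)$ from iid copies $X_1,\dots,X_n$ of $X$, assuming that $f_T$ lies in one of two classes $\mathcal F$.

**The sector class $\mathcal A$.** Let $\beta\in(0,\pi)$ and $0\le a<1<b$. The class consists of the probability densities that extend holomorphically to $\{|\arg z|<\beta\}$ with $|f(z)|\le L\min(|z|^{-a},|z|^{-b})$. It is a ball version of Schulmann's class $\mathcal C(\beta,a,b)$. We assume that it remains nonempty for some smaller value of $L$. Put $m=\sup_{f\in\mathcal A}f(x)$ and
$$\nu_n=\sqrt{\frac{m\log n}{2\pi\beta xn}},\qquad\delta_d=\frac m\beta\log d\,\sqrt{\frac{\log\log d}d}.$$

**The Hölder class $\Sigma$.** Let $s>0$ and $\ell=\lceil s\rceil-1$. Write $[f]_{s,I}$ for the Hölder seminorm of order $s-\ell$ of $f^{(\ell)}$ on $I$, omitting $I$ when it is $\mathbb R$. Let $I\subset(0,\infty)$ be a compact interval with $x$ in its interior, and let $L>0$ and $0<m<1/|I|$. The class consists of the densities with $f(x)\le m$ and $[f]_{s,I}\le L$. Put
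$$\nu_n=n^{-\frac s{2s+1}},\qquad\delta_d=\kappa_sL^{\frac1{s+1}}\Big(\frac{2x^2m^2\log d}{(s+1)d}\Big)^{\frac s{2s+2}},$$
where
$$\kappa_s=\sup\{Q'(0):\|Q\|_\infty\le1,\ [Q']_s\le1\}$$
is the Landau–Kolmogorov constant. For instance $\kappa_1=\sqrt2$, and Kolmogorov (1939) computed $\kappa_s$ for all integers $s$.

Rescaling time turns $(x,m,L,I)$ into $(1,xm,x^{s+1}L,I/x)$ and multiplies both $\delta_d$ and all errors by $x$. When working with $\Sigma$ we therefore take $x=1$.

In both classes the log-time densities satisfy
$$\sup\nolimits_{\mathcal F}g(u)\le xm+o(1),\qquad u\to0.\tag{5}$$
For $\mathcal A$ this follows from Cauchy's estimate. For $\Sigma$, the Taylor polynomial of $f$ at $x$ is bounded in $L^1(I)$, so its coefficients are bounded. In $\mathcal A$ we also have, uniformly,
$$g(u)\lesssim e^{-c|u|},\qquad|\hat g(\xi)|\lesssim e^{-\beta|\xi|},\tag{6}$$
where $\hat g(\xi)=\int e^{i\xi u}g(u)\,du$. The second bound follows by shifting the contour.

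For $\mathcal A$, take a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$, and put
$$k_N=K,\qquad N=\frac{\log\min(n,d)}{2\beta}.$$
For $\Sigma$, take $K\in C_c^\infty(-R,R)$ such that, for some $q$ and all $h$,
$$\Big|\int Kh-h(0)\Big|\le q\,[h]_{s,[-R,R]}.\tag{7}$$
In this case put
$$k_N(z)=K\big(N(e^{z/N}-1)\big),\qquad N=\min\big(N_d,\,n^{\frac1{2s+1}}\big),\qquad N_d^{s+1}=\frac Lm\sqrt{\frac{(s+1)d}{2\log d}}.$$
In both cases the estimator is
$$\hat f_n(x)=\frac N{nx}\sum_{j=1}^nk_N(NX_j).\tag{8}$$

## 5 Convergence Analysis

The effect of dependence is governed by
$$\varepsilon=\varepsilon(N,d)=\sigma\sqrt{2\log N}=2\sqrt{\log N/d}.$$
Informally, a fraction of order $1/N$ of the paths is stopped in a time window of length $1/N$. If these are the most extreme paths, then $|X-\tau|$ is about $\varepsilon$.

**Lemma 6.** *Let $N,d\to\infty$ with $N\le d^c$ for some $c<1/2$. Let $k_N\in C^1(\mathbb R)$ satisfy $|k_N|\lesssim1$ and $|k_N'(z)|\lesssim(1+z^2)^{-1}$, and suppose that $k_N'\to K'$ locally uniformly. If $\mathcal F=\Sigma$, suppose also that the $k_N$ vanish outside a fixed compact set. Then, uniformly over all random times with $f_T\in\mathcal F$,*
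$$E|k_N(NX)-k_N(N\tau)|\le\big(xm\|K'\|_1+o(1)\big)\,\varepsilon .$$

The proof is in Section 7.1.

**Theorem 7.** *Let $\eta>0$. The kernel in (8) can be chosen so that, as $\min(n,d)\to\infty$ and uniformly over all random times with $f_T\in\mathcal F$,*
$$|E\hat f_n(x)-f_T(x)|\le(1+\eta+o(1))\delta_d+O(\nu_n),\qquad\operatorname{Var}\hat f_n(x)=O(\nu_n^2).$$
*For $\mathcal F=\mathcal A$, another choice of kernel gives bias $O(\delta_d)+o(\nu_n)$ and variance at most $(1+\eta+o(1))\nu_n^2$.*

*Proof.* Lemma 6 applies to $k_N$ and to $k_N^2$. Since $\varepsilon N\to0$, the latter application and (5) give
$$\operatorname{Var}\hat f_n(x)\le\frac{N^2}{nx^2}Ek_N(NX)^2\le\frac N{nx}\big(m\|K\|_2^2+o(1)\big).$$
This is $O(\nu_n^2)$ for $\Sigma$, and at most $(\pi\|K\|_2^2+o(1))\nu_n^2$ for $\mathcal A$. The bias is at most
$$(\|K'\|_1+o(1))\,m\varepsilon N+x^{-1}\big|N\,Ek_N(N\tau)-g(0)\big|.\tag{9}$$

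For $\mathcal A$ we have $m\varepsilon N\le(1+o(1))\delta_d$. By (6), the last term of (9) is
$$O\Big(\int_{|\xi|>N}|\hat g|\Big)=O\big(\min(n,d)^{-1/2}\big)=o(\nu_n+\delta_d).$$
The two kernels of Lemma 12 give the two claims.

For $\Sigma$, we have $N\,Ek_N(N\tau)=\int K(z)f_T(1+z/N)\,dz$. By (7), the last term of (9) is at most $qLN^{-s}\le qLN_d^{-s}+qL\nu_n$. Since $\log N_d\sim\log d/(2s+2)$,
$$m\,\varepsilon(N_d,d)\,N_d\sim LN_d^{-s}=\delta_d/\kappa_s.\tag{10}$$
Thus (9) is at most $(\|K'\|_1+q+o(1))\delta_d/\kappa_s+O(\nu_n)$. Take $K$ from Lemma 13(ii). ∎

## 6 Optimality

Define the identification error and the minimax risk by
$$\Delta_d=\tfrac12\sup\big\{|f_T(x)-f_{T'}(x)|:Y_T\overset d=Y_{T'}\big\},\qquad\mathcal R_{n,d}=\inf_{\hat f}\sup_T\big(E|\hat f-f_T(x)|^2\big)^{1/2}.$$
The suprema run over stopping times with densities in $\mathcal F$. The infimum runs over all estimators based on $n$ iid copies of $Y_T$. By the triangle inequality, $\mathcal R_{n,d}\ge\Delta_d$ for every $n$.

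**Theorem 8.** *Let $\mathcal F$ be $\mathcal A$ or $\Sigma$, with $\nu_n$ and $\delta_d$ as in Section 4.*

*(i) We have $\Delta_d>0$ for every $d\ge1$, and $\Delta_d\sim\delta_d$ as $d\to\infty$.*

*(ii) As $\min(n,d)\to\infty$, $\mathcal R_{n,d}\asymp\nu_n+\delta_d$.*

*(iii) If in addition $\nu_n=o(\delta_d)$, then $\mathcal R_{n,d}\sim\delta_d$. If instead $\delta_d=o(\nu_n)$ and $\mathcal F=\mathcal A$, then $\mathcal R_{n,d}\sim\nu_n$.*

*The same statements hold if the suprema run over all random times.*

Thus a time that may look into the future is, to first order, no harder to identify than a stopping time. The rate $\nu_n$ of directly observed times is attainable exactly when
$$d\gtrsim n\log n\log\log n\quad\text{for }\mathcal A,\qquad d\gtrsim n^{\frac{2s+2}{2s+1}}\log n\quad\text{for }\Sigma.$$
Outside the regimes in (iii) we determine only the order of the risk.

Theorem 4 cannot be used for the sharp lower bound, because it only perturbs an independent time slightly. The main step is the following construction, which stops paths far out in the tails of $V$.

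**Theorem 9.** *Let $g$ be a positive continuous probability density on $\mathbb R$, and let $w\ge0$ be $g$-small with $w(0)=1$. Let $Q$ be a real Schwartz function with $\|Q\|_\infty<1$, let $P$ be a primitive of $Q$, and let $\theta\in(0,1)$. Let $N=N(d)\to\infty$ with $N\le d^c$ for some $c<1/2$, and put*
$$\varphi(u)=N^{-1}w(u)P(Nu).$$
*For all large $d$ there are stopping times $T_+$ and $T_-$ with $Y_{T_+}\overset d=Y_{T_-}$ whose log-time densities are*
$$g_\pm=g\pm\theta^2g(0)\,\varepsilon\,(\varphi''+\varphi').$$

Theorems 9 and 8 are proved in Sections 7.2 and 7.3.

**Remark 10.** Suppose that $T$ is independent of $Y$, $f_T\in\mathcal A$ and $d\ge2$. Then $X-\tau$ is independent of $\tau$, and its characteristic function $\phi$ satisfies
$$|\phi(\xi)|^{-2}=\frac{\Gamma(d/2)^2}{|\Gamma(d/2+i\xi)|^2}=\prod_{k\ge0}\Big(1+\frac{\xi^2}{(d/2+k)^2}\Big)\le e^{4\xi^2/d}.$$
Schulmann's estimator with $\gamma=1$ is the sample mean of $(2\pi x)^{-1}\int_{-N}^Ne^{i\xi X_j}\phi(\xi)^{-1}d\xi$. Its bias is $O(e^{-\beta N})$. Since $X$ has a uniformly bounded density, Plancherel's theorem bounds its variance by $O(Ne^{4N^2/d}/n)$. With $N=\log n/(2\beta)$, it has rate $\nu_n$ as soon as $d\ge\log^2n$.

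**Remark 11.** Let $Y=|B|$ for a Brownian motion $B$ in $\mathbb R^d$. Theorem 8 remains true if the whole vector $B_T$ is observed. The upper bounds hold for all random times. The times in the lower bounds depend only on $|B|$ and an independent variable, so the direction of $B_T$ is uniform and independent of $|B_T|$.

## 7 Proofs

### 7.1 Proof of Lemma 6

Fix $\eta\in(0,1/2)$. Let $\Omega_0$ be the whole space for $\mathcal A$ and the event $\{|\tau|\le1\}$ for $\Sigma$. In the second case and for large $N$, on $\Omega_0^c$ we have $k_N(N\tau)=0$, and $k_N(NX)\ne0$ forces $|X|\le1/4$. By Lemma 1, $\Omega_0^c$ contributes a term that is exponentially small in $d$, hence $o(\varepsilon)$.

In both cases,
$$P(\Omega_0,\ |V_\tau|>y)\lesssim e^{-(1-\eta)y^2/2},\qquad0\le y\le y_0/\sigma.\tag{11}$$
For $\Sigma$ this is immediate from Lemma 1. For $\mathcal A$, (6) gives $P(|\tau|>Cy^2)\lesssim e^{-y^2}$. Cover $[-Cy^2,Cy^2]$ by $O(1+y^2)$ unit intervals and apply Lemma 1 with $\eta/2$.

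Put $A=(1+\eta)\sqrt{2\log N}$. For large $N$,
$$|k_N(NX)-k_N(N\tau)|\lesssim\min(\sigma N|V_\tau|,1)\le\sigma N\min(|V_\tau|,y_0/\sigma).$$
By (11), the event $\Omega_0\cap\{|V_\tau|>A\}$ therefore contributes
$$O\big(\sigma NAe^{-(1-\eta)A^2/2}\big)=O\big(\varepsilon N^{1-(1-\eta)(1+\eta)^2}\big)=o(\varepsilon).$$
On $\{|V_\tau|\le A\}$ we have $|NX-N\tau|\le(1+\eta)\varepsilon N$. This event contributes at most
$$(1+\eta)\,\varepsilon\int g(z/N)\sup_{|t|\le2\varepsilon N}|k_N'(z+t)|\,dz .$$
Since $\varepsilon N\to0$, dominated convergence and (5) bound the integral by $xm\|K'\|_1+o(1)$, uniformly over the class. Let $\eta\downarrow0$. ∎

### 7.2 Proof of Theorem 9

**Construction.** Put $\gamma=\theta g(0)$, $A=\theta\sqrt{2\log N}$ and $J=[-A-1,A+1]$. Let $\omega$ be an even $C^\infty$ probability density supported in $[-1,1]$. Define functions of $v$ by
$$\psi=\tfrac12\,\omega*\mathbb 1_{[-A,A]},\qquad\chi(v)=\tfrac12\big(\omega(v-A)+\omega(v+A)\big)+A^{-2}\psi(v).$$
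Both are supported in $J$, and each of their derivatives is bounded uniformly in $d$. Moreover,
$$\int\psi=A,\qquad\mu:=\int\chi=1+A^{-1},\qquad\chi\ge|\psi'|+A^{-2}\psi.\tag{12}$$

Since $Q$ is a Schwartz function with $\|Q\|_\infty<1$, we can fix $M$ so large that
$$|Q(z)|\le W(z):=(1+z^2/M^2)^{-1}.$$
Also $|Q'|\lesssim W$. Put $H(u)=N^{-1}w(u)M\arctan(Nu/M)$. With $\zeta=(D+1)(\varphi\psi)$, define
$$\rho_\pm=\bar Gp+\gamma H(\mu p-\chi)\mp\gamma\sigma\zeta .$$
Near $u=0$, the second term moves most of the stopping to the levels $V\approx\pm A$. The third term decides how it is shared between the two levels.

By (4) and $\mathcal L^*p=0$,
$$\begin{aligned}\mathcal H\rho_\pm={}&(g-\gamma\mu H')p+\gamma H'\chi-\gamma H\mathcal L^*\chi\\&\pm\gamma\big[\sigma(\varphi''+\varphi')\psi-(\varphi'+\varphi)\psi'-\sigma\varphi'\mathcal L^*\psi+\varphi(\mathcal L^*\psi)'\big].\end{aligned}\tag{13}$$

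**Estimates.** All bounds below are uniform in $u$, $v$ and large $d$. The assumption on $N$ gives $\sigma NA^2\to0$. In particular $\sigma\le1/N$ and $\sigma A\to0$. By (1), for $v\in J$,
$$p(v)\ge c_d\exp\big(-e^{\sigma(A+1)}(A+1)^2/2\big)=N^{-\theta^2+o(1)}.$$
Since $\theta<1$, this yields
$$AN^{-1}\mathbb 1_J=o(p).\tag{14}$$

On $J$, the coefficients in (2) and their first two derivatives are $O(A)$. Hence $\mathcal L^*\chi$, $\mathcal L^*\psi$ and $(\mathcal L^*\psi)'$ are $O(A)\mathbb 1_J$. Because $P$ is bounded and $w$ is $g$-small,
$$\begin{aligned}&H=O(g_*/N),&&H'=wW(Nu)+O(g_*/N),\\&\varphi=O(g_*/N),&&\varphi'=wQ(Nu)+O(g_*/N),\qquad\varphi''=NwQ'(Nu)+O(g_*).\end{aligned}$$

**Admissibility.** We have $\sigma\zeta=\sigma(\varphi'+\varphi)\psi-\varphi\psi'$. By the estimates above and (14),
$$\rho_\pm=\bar Gp+O(g_*/N)(p+\mathbb 1_J)=(1+o(1))\bar Gp>0.$$
Outside $J$, the ratio $\rho_\pm/p$ equals $\bar G+\gamma\mu H$ and does not depend on $v$. For fixed $d$, the ratio has the required limits uniformly in $v$, because $H$, $\varphi$ and $\varphi'$ vanish at $\pm\infty$.

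It remains to prove $\mathcal H\rho_\pm\ge0$. Inserting the estimates in (13) gives
$$\begin{aligned}\mathcal H\rho_\pm={}&(g-\gamma\mu H')p+O(Ag_*/N)\mathbb 1_J\\&+\gamma w\big[W(Nu)\chi\mp Q(Nu)\psi'\pm\sigma NQ'(Nu)\psi\big].\end{aligned}\tag{15}$$
By (12) and the choice of $W$, the bracket is at least $W(Nu)(A^{-2}-C\sigma N)\psi$. This is nonnegative for large $d$.

On a fixed neighbourhood of $0$ we have $\gamma w/g\le(1+\theta)/2$. Outside it, $w/g$ is bounded and $W(Nu)\to0$ uniformly. Since $\mu\to1$, it follows that $g-\gamma\mu H'\ge(1-\theta)g/4$ for large $d$. The error term in (15) is $o(gp)$ by (14). Hence $\rho_\pm$ are admissible.

**Marginals.** Let $T_\pm$ be the stopping times given by Lemma 2. Since $\rho_+-\rho_-$ is a multiple of $\zeta$, Lemma 3 shows that $X$ has the same law for both. The first line of (13) integrates in $v$ to $g$. The log-time densities are therefore $g\pm\gamma\sigma A(\varphi''+\varphi')$, and $\gamma\sigma A=\theta^2g(0)\varepsilon$. ∎

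### 7.3 Proof of Theorem 8

Fix $\theta\in(1/2,1)$. We first choose a base density $f$, with log-time density $g$, and a $g$-small weight $w$.

For $\mathcal A$, start from a density whose value at $x$ is close to $m$. Mix it with a small multiple of a density from the class with a smaller $L$, and with a much smaller multiple of the density whose log-time density is standard normal. The result $f$ satisfies the defining bound with a constant strictly below $L$. It also satisfies $f(x)\ge\theta m$ and $g(u)\gtrsim e^{-u^2/2}$. Hence $w(u)=e^{-u^2}$ is $g$-small.

For $\Sigma$, let $f$ be a positive continuous density equal to $\theta m$ on $I$. Let $w\ge0$ be a $C_c^\infty$ function equal to $1$ near $0$.

**Fixed dimension.** Apply Theorem 4 with $\varphi(u)=e^{-u^2}$ for $\mathcal A$, and with $\varphi(u)=u\,w(u)$ for $\Sigma$. In both cases $\varphi''(0)+\varphi'(0)\neq0$, and the perturbed density stays in $\mathcal F$ for small $\alpha$. Thus $\Delta_d>0$.

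**Large dimension, class $\mathcal A$.** With $\omega$ as in Section 7.2, put
$$Q(z)=\theta\sin(\theta z)\,\hat\omega((1-\theta)z),\qquad N=\frac{\theta\log d}{2\beta}.$$
Then $\|Q\|_\infty\le\theta$ and $Q'(0)=\theta^2$. The transform $\hat Q$ is smooth and supported in $\{2\theta-1\le|\xi|\le1\}$. So $Q$ has a Schwartz primitive $P$, and $P,P',P''$ are entire and $O(e^{|\operatorname{Im}z|})$.

In the strip $|\operatorname{Im}z|<\beta$, the densities of Theorem 9 satisfy
$$|g_\pm(z)-g(z)|\lesssim\varepsilon Nd^{\theta/2}(1+|z|^2)e^{-(\operatorname{Re}z)^2}.$$
Since $\varepsilon Nd^{\theta/2}\to0$, the densities of $T_\pm$ lie in $\mathcal A$ for large $d$. As $\varphi''(0)+\varphi'(0)=\theta^2N+O(1)$,
$$\Delta_d\ge(1+o(1))\theta^4f(x)\,\varepsilon N\ge(1+o(1))\theta^6\delta_d .$$

**Large dimension, class $\Sigma$.** By Lemma 13(i), there is $Q\in C_c^\infty$ with $\|Q\|_\infty<1$, $[Q']_s\le1$ and $Q'(0)\ge\theta\kappa_s$. Take $N=N_d$. The times of Theorem 9 have densities
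$$f_\pm=f\pm\theta^3m\varepsilon\,\Phi'',\qquad\Phi(t)=t\varphi(\log t).$$
The function $Q(N\log t)$ is supported where $|t-1|\lesssim1/N$. There $w(\log t)=1$ and $N\log t=N(t-1)+O(1/N)$. The chain rule therefore gives, on $I$,
$$\Phi^{(\ell+2)}(t)=N^{\ell+1}Q^{(\ell+1)}(N(t-1))+h_N(t),\qquad h_N=O(N^\ell),\quad h_N'=O(N^{\ell+1}).$$
By interpolation, $[\Phi'']_{s,I}\le N^{s+1}+O(N^s)$. Hence $[f_\pm]_{s,I}\le(\theta^3+o(1))L$ by (10). Also $f_\pm(1)\to\theta m$. So $f_\pm\in\Sigma$ for large $d$, and (10) gives
$$\Delta_d\ge(1+o(1))\theta^3m\varepsilon NQ'(0)\ge(1+o(1))\theta^4\delta_d .$$

**Sampling error.** This step is classical; for analytic densities compare Golubev and Levit (1996). Take $T$ independent of $Y$. Then $Y_T$ is a randomization of $T$, so it suffices to bound the risk when the times themselves are observed.

We use the van Trees inequality (Gill and Levit 1995). If a regular family indexed by $|\alpha|\le\alpha_0$ has Fisher information at most $\mathcal I$, then every estimator based on $n$ observations satisfies
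$$\sup_\alpha E(\hat\alpha-\alpha)^2\ge(n\mathcal I+\pi^2/\alpha_0^2)^{-1}.\tag{16}$$

For $\mathcal A$, let $S(z)=\sin z/z$, $N=\theta\log n/(2\beta)$ and $\alpha_0=n^{-1/2}\log n$. Put
$$g_\alpha(u)=g(u)\big(1+\alpha(S(Nu)-b_N)\big),\qquad b_N=\int g(u)S(Nu)\,du\to0.$$
Since $\alpha_0e^{\beta N}\to0$, these log-time densities correspond to members of $\mathcal A$ for large $n$. As $\int S^2=\pi$, we may take $\mathcal I\sim\pi g(0)/N$, and then $\alpha_0^{-2}=o(n\mathcal I)$. The target $g_\alpha(0)/x$ is affine in $\alpha$ with slope $(1-b_N)g(0)/x$. By (16),
$$\mathcal R_{n,d}^2\ge(1+o(1))\frac{g(0)N}{\pi x^2n}\ge(1+o(1))\theta^2\nu_n^2 .$$

For $\Sigma$, use $f(t)+\alpha S(N(t-1))$, where $S\in C_c^\infty$, $\int S=0$ and $S(0)=1$. Take $N=n^{1/(2s+1)}$ and $\alpha_0=cN^{-s}$ with $c$ small. These densities lie in $\Sigma$ for large $n$, and $\mathcal I=O(1/N)$. So (16) gives $\mathcal R_{n,d}\gtrsim\nu_n$.

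**Conclusion.** Letting $\theta\uparrow1$ gives $\mathcal R_{n,d}\ge\Delta_d\ge(1-o(1))\delta_d$, and for $\mathcal A$ also $\mathcal R_{n,d}\ge(1-o(1))\nu_n$. Together with Theorem 7, the lower bounds prove (ii) and (iii). Taking $n=\lceil d^2\rceil$ gives $\Delta_d\le\mathcal R_{n,d}\sim\delta_d$, which completes (i). The upper bounds hold for all random times, which proves the last assertion. ∎

## 8 Appendix

The first kernel below is a smoothed form of the Riesz–Boas interpolation formula, which underlies Bernstein's inequality (see Boas 1954, Chapter 11).

**Lemma 12.** *Let $\eta>0$. Among the real even Schwartz functions with $\hat K=1$ on $[-1,1]$, there is one with $\|K'\|_1\le1+\eta$ and one with $\pi\|K\|_2^2\le1+\eta$.*

*Proof.* For the second kernel, let $\hat K$ be a smooth approximation of $\mathbb 1_{[-1,1]}$.

For the first, let $c>1$. The $4c$-periodic triangular wave that equals $\xi$ on $[-c,c]$ is
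$$\frac{8c}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi\xi}{2c}.$$
Its coefficients have absolute sum $c$. Convolve it with an even smooth probability density supported in $[1-c,c-1]$. The result $U$ is a smooth sine series whose coefficients have absolute sum at most $c$, and $U(\xi)=\xi$ on $[-1,1]$.

With $\omega$ as in Section 7.2, define $h$ by
$$\hat h=(2R)^{-1}\mathbb 1_{[-R,R]}*\mathbb 1_{[-R-2,R+2]}*\omega .$$
Then $\hat h\in C_c^\infty$ equals $1$ on $[-1,1]$, and $\|h\|_1\le\sqrt{1+2/R}$ by Cauchy–Schwarz and Plancherel. Put $\hat K(\xi)=U(\xi)\hat h(\xi)/\xi$. Then $K'$ is a combination of translates of $h$ with total absolute weight at most $c$. So $\|K'\|_1\le c\sqrt{1+2/R}$. Take $c$ close to $1$ and $R$ large. ∎

Part (ii) of the next lemma is a smooth, compactly supported version of the known duality between Kolmogorov's inequality and the approximation problem of Stechkin (1967).

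**Lemma 13.** *We have $0<\kappa_s<\infty$. For every $\eta>0$:*

*(i) there is $Q\in C_c^\infty$ with $\|Q\|_\infty<1$, $[Q']_s\le1$ and $Q'(0)\ge\kappa_s-\eta$;*

*(ii) there are $R$, $q$ and $K\in C_c^\infty(-R,R)$ satisfying (7) with $\|K'\|_1+q\le\kappa_s+\eta$.*

*Proof.* For $R\ge1$, define $\kappa_s(R)$ like $\kappa_s$, but for functions on $[-R,R]$. By Taylor's formula on unit intervals, the two constraints bound all derivatives of order at most $\ell+1$, uniformly in $R$. So $\kappa_s(R)$ is finite, and $\kappa_s(R)\downarrow\kappa_s$ by Arzelà–Ascoli. Positivity is clear.

(i) Mollify a nearly extremal $Q$. This preserves the constraints, changes $Q'(0)$ arbitrarily little, and makes all derivatives bounded. Then multiply by $h(\cdot/R)$, where $h\in C_c^\infty$, $0\le h\le1$ and $h=1$ near $0$. By Leibniz' rule, $[Q']_s$ increases by at most $O(R^{\ell-s})$. Take $R$ large and multiply by a constant slightly below $1$.

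(ii) Let $\mathcal E$ be the space of functions $Q$ on $[-R,R]$ with $[Q']_s<\infty$, where norms are taken on that interval. On $\mathcal E$,
$$|Q'(0)|\le\kappa_s(R)\max(\|Q\|_\infty,[Q']_s).$$
By Hahn–Banach, extend $(Q,Q)\mapsto Q'(0)$ from the diagonal to $C[-R,R]\times\mathcal E$, with the seminorm $\max(\|Q_1\|_\infty,[Q_2']_s)$. This gives a signed measure $\mu$ and $q_0\ge0$ such that
$$\Big|Q'(0)-\int Q\,d\mu\Big|\le q_0[Q']_s,\qquad\|\mu\|_{TV}+q_0\le\kappa_s(R).$$
Taking $Q=1$ shows that $\mu$ has total mass zero. So $K_0(z)=\mu((z,\infty))$ is supported in $[-R,R]$ and $\int Q\,d\mu=\int K_0Q'$. Thus $K_0$ satisfies (7) with constant $q_0$.

It remains to smooth $K_0$. For $\delta\in(0,1)$, choose $\omega_\delta\in C_c^\infty(-\delta,\delta)$ with integral $1$, vanishing moments of orders $1,\dots,\ell$, and $\|\omega_\delta\|_1\le1+\delta$. To obtain it, take a very concentrated smooth probability density on $(-1,1)$, cancel its small moments with fixed smooth functions dual to $1,z,\dots,z^\ell$, and rescale.

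Then $K=K_0*\omega_\delta$ has $\|K'\|_1\le(1+\delta)\|\mu\|_{TV}$. By Taylor's formula, it satisfies (7) on $[-R-1,R+1]$ with $q=(1+\delta)(q_0+\delta^s)$. Take $R$ large and $\delta$ small. ∎
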